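# Loops and Warm Starts in Bilevel Optimization When the Inner Hessian Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

For bilevel problems whose inner Hessian is Lipschitz, Ji, Liu, Liang and Ying showed that the warm-started optimizer AID-BiO converges even without inner loops, whereas ITD-BiO does not. We ask what the loops do when the inner Hessian has jumps, as it does for the squared hinge and Huber losses. We show that AID-BiO then has a non-vanishing error for every finite loop size. On one fixed problem with a strongly convex hyper-objective, it misses the minimizer from every initialization. We determine the worst-case error along the kinks of the hyper-objective up to an absolute constant, for all loop sizes and inner stepsizes. The error does not depend on the inner-problem loop and is not monotone in the length $Q$ of the linear-system loop. With the standard stepsize it grows until $Q$ is of the order of the condition number $\kappa$, and returns to its no-loop level only at $Q\approx\frac12\kappa\ln\kappa$. We then prove that warm-starting the residual instead of the solution removes this error at no extra cost, for every loop size and for both AID and ITD. On generic semialgebraic problems, bounded runs of the modified AID method converge exactly to Clarke stationary points with a fixed finite loop.

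## 1 Introduction

Hyperparameter optimization, meta-learning and data poisoning lead to bilevel problems of the form

$$\min_{x\in\mathbb R^p}\Phi(x):=f(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^{p'}}g(x,y).\tag{1}$$

We consider inner functions $g$ that are $\mu$-strongly convex in $y$ with $L$-Lipschitz $\nabla_yg$, and write $\kappa=L/\mu$.

Two standard solvers are approximate implicit differentiation (AID-BiO) and iterative differentiation (ITD-BiO). At each update of $x$, both take $N$ gradient steps on the inner problem. AID-BiO then takes $Q$ steps on a linear system, while ITD-BiO backpropagates through the $N$ steps. Ji et al. (2022) found that these loops play different roles in the two methods. ITD-BiO needs a long loop to make its error small. AID-BiO warm-starts the linear system, so its error vanishes even for $N=Q=1$, and its loops affect only its speed. Later work improved the single-loop rates (Zhou et al., 2026; Ying et al., 2026).

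These results assume that the second derivatives of $g$ are Lipschitz. This excludes squared-hinge support vector machines, Huber regression and quadratic penalties for inequality constraints. For such problems $\Phi$ has kinks, and its minimizers can lie on them. The outer iterates then cross a kink again and again. At each crossing the linear system changes by a fixed amount, however small the outer stepsize is. The usual proof shows that the warm start tracks the exact solution, and that statement is now false. Existing nonsmooth analyses solve the subproblems exactly, hold $x$ fixed, or work under tracking assumptions (Appendix A).

**Table 1.** Worst-case error floor for the squared gradient along the kinks (Definition 2), with inner stepsizes $1/L$. $M$ bounds $\|\nabla_yf(x,y^*(x))\|$.

| Algorithm | Inner Hessian | $N$ | $Q$ | Error floor |
|---|---|---|---|---|
| AID-BiO (Ji et al., 2022; Zhou et al., 2026) | Lipschitz | $1$ | $1$ | $0$ |
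| ITD-BiO (Ji et al., 2022; Zhou et al., 2026) | Lipschitz | $1$ | – | $\Theta(\kappa^2M^2)$ |
| AID-BiO (this paper) | may jump | any | $1$ | $\Theta(\kappa M^2)$ |
| AID-BiO (this paper) | may jump | any | $Q\le\kappa$ | $\Theta(Q\kappa M^2)$ |
| AID-BiO (this paper) | may jump | any | $c\kappa\ln\kappa$ | $\Theta(\kappa^{2-2c}M^2)$ |
| AID-R and ITD-R (this paper) | may jump | any | any | $0$ |

- Our first contribution is a tight analysis of AID-BiO without continuity of the Hessian. Theorems 1 and 2 determine its error floor for all $N$, $Q$ and inner stepsizes. Theorem 3 shows that a single squared hinge makes it fail for every loop size and every initialization.

The failure comes from what the method remembers. The previous solution is of limited use once the matrix has changed. The previous residual records the part of the right-hand side that has not yet been used, and this remains meaningful for any matrix. We call the methods that keep the residual AID-R and ITD-R.

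- Our second contribution is a convergence theory for these methods with fixed loop sizes (Theorems 4 and 5). Their error floor is zero, although their individual hypergradient estimates need not become accurate. A finite loop gives AID-R exact Clarke stationarity on generic semialgebraic problems (Corollary 2), and Proposition 1 shows that $Q=1$ does not always suffice for Clarke stationarity.

The main technical step is to treat the hypergradient estimate and the linear-system residual as one vector in $\mathbb R^{p+p'}$. If the residual telescopes, the time average of the estimate is exact along the kink, whatever the order in which the Hessians appear. For AID-BiO, an energy inequality bounds the part that does not telescope, and a two-sample squared-hinge problem attains this bound.

## 2 Algorithms

We write $(C,H)$ for the blocks $(\nabla_x\nabla_yg,\nabla_y^2g)$. Where they jump, the algorithms may receive any element of a set $\mathcal H(x,y)$ specified in Section 3. Throughout, $0<\alpha,\eta\le1/L$ and $N,Q\ge1$. Every method performs the updates

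$$y_k^0=y_{k-1}^N,\qquad y_k^{t+1}=y_k^t-\alpha\nabla_yg(x_k,y_k^t)\quad(0\le t<N),\qquad x_{k+1}=x_k-\beta_k\hat g_k.$$

The methods differ in the estimate $\hat g_k$. Let $b_k=\nabla_yf(x_k,y_k^N)$. The initialization consists of $x_0$, $y_0^0$ and, where present, $v_{-1}$ or $r_{-1}$.

### 2.1 AID-based algorithms

Take $(C_k,H_k)\in\mathcal H(x_k,y_k^N)$ and set $\hat g_k=\nabla_xf(x_k,y_k^N)-C_kv_k$, where $v_k$ is computed as follows.

- **AID-BiO** (Algorithm 1 of Ji et al., 2022). Starting from $v_{k-1}$, take $Q$ steps $v\leftarrow v-\eta(H_kv-b_k)$.
- **AID-R.** Starting from $0$, take $Q$ steps $v\leftarrow v-\eta(H_kv-b_k-r_{k-1})$. Store $r_k=b_k+r_{k-1}-H_kv_k$.

Both use $Q$ Hessian-vector products and carry one vector to the next iteration. AID-R applies the error-feedback idea of Seide et al. (2014) to the linear system. For $Q=1$ it gives $v_{k+1}=v_k-\eta(H_kv_k-b_{k+1})$. Up to time indexing, this is the deterministic form of SOBA (Dagréou et al., 2022).

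### 2.2 ITD-based algorithms

Take $(C_k^t,H_k^t)\in\mathcal H(x_k,y_k^t)$. Backpropagation computes

$$\psi^t=(I-\alpha H_k^t)\psi^{t+1}\quad(t=N-1,\dots,0),\qquad \hat g_k=\nabla_xf(x_k,y_k^N)-\alpha\sum_{t=0}^{N-1}C_k^t\psi^{t+1}.$$

- **ITD-BiO** (Algorithm 2 of Ji et al., 2022) starts from $\psi^N=b_k$ and discards $\psi^0$.
- **ITD-R** starts from $\psi^N=b_k+r_{k-1}$ and stores $r_k=\psi^0$.

ITD-R is the adjoint piggyback recursion (Griewank and Faure, 2003) applied to the $N$-step map.

## 3 Definitions and Assumptions

The following four assumptions are in force throughout. Let $z=(x,y)$.

**Assumption 1.** For every $x$, the function $g(x,\cdot)$ is $\mu$-strongly convex.

**Assumption 2.** The maps $\nabla f$ and $\nabla_yg$ are $L$-Lipschitz in $z$, where $L>\mu$.

**Assumption 3.** For every $x$, $\|\nabla_yf(x,y^*(x))\|\le M$.

Unlike Ji et al. (2022), we assume nothing about $\nabla_xg$, which the algorithms never use. We replace their Lipschitz condition on the Hessian by the chain rule that defines a conservative Jacobian (Bolte and Pauwels, 2021).

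**Assumption 4.** The map $\mathcal H$ has a closed graph and nonempty values. Its elements satisfy $\|C\|\le L$ and $\mu I\preceq H=H^\top\preceq LI$. Along every Lipschitz curve $z(t)$, for almost every $t$,

$$\tfrac{d}{dt}\nabla_yg(z(t))=C^\top\dot x(t)+H\dot y(t)\quad\text{for all }(C,H)\in\mathcal H(z(t)).$$

This holds when $g$ is $C^2$. It also holds when $g$ is semialgebraic and $\mathcal H$ is the *limiting Hessian*, defined as follows. Let $\Omega$ be the dense open set of points near which $\nabla_yg$ is $C^1$, and let $\mathcal H(z)$ consist of all limits of the Hessian blocks along sequences in $\Omega$ that tend to $z$. The chain rule then follows by applying the next fact to each component of $\nabla_yg$. If $h$ is locally Lipschitz and semialgebraic, then for almost every $t$, $\frac d{dt}h(z(t))=\langle\zeta,\dot z(t)\rangle$ for all Clarke subgradients $\zeta$ at $z(t)$ (Davis et al., 2020, Theorem 5.8). All our examples use the limiting Hessian.

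**Definition 1.** With all derivatives evaluated at $(x,y^*(x))$, let

$$G(x)=\operatorname{conv}\{\nabla_xf-CH^{-1}\nabla_yf:(C,H)\in\mathcal H\},$$

$$U(x)=\{d\in\mathbb R^p:H^{-1}C^\top d\text{ is the same for all }(C,H)\in\mathcal H\}.$$

All elements of $G(x)$ have the same orthogonal projection onto the subspace $U(x)$. We denote it by $\nabla_U\Phi(x)$ and set $\sigma(x)=\|\nabla_U\Phi(x)\|$.

Thus $G(x)$ is the convex hull of the exact implicit hypergradients, $U(x)$ consists of the directions along the kink, and $\sigma(x)$ is the slope of $\Phi$ in those directions. Where $\mathcal H$ is a singleton, $\sigma(x)=\|\nabla\Phi(x)\|$. In general $\sigma(x)\le\operatorname{dist}(0,G(x))$.

The condition $\sigma(x)=0$ says nothing about directions across the kink, which Theorem 4(b) and Corollary 2 address. We call $x$ *Clarke stationary* if $0$ lies in the convex hull of the limits of gradients of $\Phi$ at points tending to $x$.

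Iterates approach a kink without landing on it, so we measure them by $\sigma_\delta(x)=\inf_{\|x'-x\|\le\delta}\sigma(x')$.

**Definition 2.** For $T,\delta>0$, run $K$ iterations with $\beta_k=T/K$ and set

$$\mathrm{Err}(T,\delta)=\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\sigma_\delta(x_k)^2.$$

The initialization may depend on the stepsize, provided it converges as the stepsize tends to zero. We write $\Delta=\Phi(\lim x_0)-\inf\Phi$ and assume $\Delta<\infty$. The *error floor* is $\sup_{\delta>0}\limsup_{T\to\infty}\mathrm{Err}(T,\delta)$.

Since $T=\beta K$, a term $\Delta/T$ corresponds to the familiar term $\Delta/(\beta K)$ of the smooth theory.

## 4 Convergence Analysis of AID

### 4.1 The error of AID-BiO

Define

$$q=(1-\eta\mu)^Q,\qquad q_L=(1-\eta L)^Q,\qquad E_Q=\kappa M\,q\sqrt{(1-q)(1-q_L)}.$$

**Theorem 1.** For all $N,Q,T$ and $\delta$, AID-BiO satisfies

$$\mathrm{Err}(T,\delta)\le\frac{2\Delta}T+16E_Q^2.$$

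The second term is tight for every choice of the parameters.

**Theorem 2 (Lower bound).** Let $\kappa\ge16$ and $M>0$, and fix $\eta$ and $Q$. There is a piecewise quadratic problem with $p=p'=2$ and

$$\Phi(x)=c|x^{(1)}|+\tfrac L2\|x\|^2,\qquad c>0,$$

with the following property. For all $N$, $\alpha$ and constant $\beta\le1/L$, there is an initialization, convergent as $\beta\to0$, from which AID-BiO satisfies

$$\sigma_\delta(x_k)\ge\frac{E_Q}{1440}-L\delta\quad\text{for all }k\ge0\text{ and }\delta\ge0.$$

**Corollary 1.** For $\kappa\ge16$ and every $N$, the worst-case error floor of AID-BiO is $\Theta(E_Q^2)$, with absolute constants. For $\eta=1/L$ it equals

$$\Theta(Q\kappa M^2)\ \text{ if }Q\le\kappa,\qquad\Theta\big(\kappa^2M^2(1-1/\kappa)^{2Q}\big)\ \text{ if }Q\ge\kappa.$$

The two cases follow from $q=\Theta(1)$ and $1-q=\Theta(Q/\kappa)$ for $Q\le\kappa$, and from $1-q=\Theta(1)$ for $Q\ge\kappa$.

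Theorem 2 adapts the problem to $Q$ and chooses the initialization. Neither is needed for the failure itself. Let $x\in\mathbb R^2$, $y\in\mathbb R$ and $u=y-x^{(2)}$, and consider

$$g=\tfrac12u^2+\tfrac12(x^{(1)}-u)_+^2,\qquad f=u-\tfrac14x^{(1)}+\tfrac12\|x\|^2.\tag{2}$$

Here $\mu=M=1$, $L=3$ and $\Phi(x)=\frac14|x^{(1)}|+\frac12\|x\|^2$, whose minimizer is $0$.

**Theorem 3.** For problem (2) and any $Q,\alpha,\eta$, there exist $c,\bar\beta>0$ such that the following holds. Let $\beta_k$ be nonincreasing, with $\sum_k\beta_k=\infty$, $\beta_{k+1}/\beta_k\to1$ and $\lim_k\beta_k\le\bar\beta$. Then, for every $N$ and every initialization, AID-BiO satisfies

$$\liminf_{k\to\infty}x_k^{(2)}\ge c.$$

This covers small constant stepsizes and all schedules $\beta_k\propto(k+1)^{-a}$ with $0<a\le1$. The proof also shows that the failure persists when small linear terms in $x$ and $y$ are added to $f$ and $g$, respectively.

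### 4.2 Convergence of AID-R

We call stepsizes *diminishing* if they are nonincreasing, tend to zero and have an infinite sum. Let $Z=\{x:\sigma(x)=0\}$.

**Theorem 4.** For all $N,Q\ge1$, AID-R has the following properties.

(a) For all $T$ and $\delta$, $\mathrm{Err}(T,\delta)\le\Delta/T$.

(b) Suppose that $f$, $g$ and $\mathcal H$ are semialgebraic, the stepsizes are diminishing, and $(x_k)$ is bounded. Then $\Phi(x_k)$ converges, and every limit point $\bar x$ satisfies

$$\sigma(\bar x)=0,\qquad\operatorname{dist}(0,G(\bar x))\le\frac{2\kappa Mq}{1-q}.$$

On problem (2) we have $Z=\{0\}$, and the iterates are bounded because $\hat g_k-x_k$ is bounded. Hence AID-R converges to the minimizer from every initialization, even with $N=Q=1$.

The first conclusion of (b) typically confines the limit to a finite set. The second then becomes exact at a finite $Q$.

**Corollary 2 (A finite loop suffices).** Let $f$ and $g$ be semialgebraic, let $\mathcal H$ be the limiting Hessian, and fix $\eta$. Consider bounded runs of AID-R with diminishing stepsizes and any $N\ge1$.

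(a) If $Z$ is finite, there is a finite $Q_0$ such that every such run with $Q\ge Q_0$ converges to a point $\bar x$ with $0\in G(\bar x)$.

(b) Replace $(f,g)$ by $(f-\zeta_x^\top x,\ g-\zeta_y^\top y)$. For almost every $(\zeta_x,\zeta_y)$, the set $Z$ is finite and the limit in (a) is Clarke stationary.

The loop cannot be dropped from part (a).

**Proposition 1.** Let $\alpha,\eta\le1/6$. There are a piecewise quadratic problem with $L=6$, strongly convex $\Phi$ and finite $Z$, diminishing stepsizes, and an initialization with the following property. For $Q=1$ and every $N$, AID-R converges to a point $\bar x$ that is not Clarke stationary and has $0\notin G(\bar x)$.

### 4.3 Comparison among implementations

**Impact of the $N$-loop.** The error floor of AID-BiO does not depend on $N$. Solving the inner problem more accurately does not repair the method.

**Impact of the $Q$-loop.** With $\eta=1/L$, a loop of length $\kappa$ has a worst-case floor of order $\kappa$ times that of the no-loop method. The no-loop level is recovered at $Q=\frac12\kappa\ln\kappa+O(\kappa)$. For small $\epsilon$, a floor below $\epsilon$ requires $Q$ of order $\kappa\ln(\kappa^2M^2/\epsilon)$. This is the same logarithmic dependence on the accuracy that ITD-BiO has in the smooth case. Intuitively, a very short loop averages the Hessians on the two sides of a kink, and a very long loop averages the exact hypergradients. Both averages are correct along the kink, while intermediate loops do neither.

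**Impact of the warm start.** Even for $Q=1$, it matters whether $C_k$ multiplies $v$ before or after $v$ has been updated with $H_k$. The first order is that of AID-R and has floor zero. The second is that of AID-BiO and has floor $\Theta(\kappa M^2\eta^2L^2)$.

## 5 Convergence Analysis of ITD

The same analysis applies to backpropagation.

**Theorem 5.** Let $N\ge1$.

(a) ITD-BiO satisfies $\mathrm{Err}(T,\delta)\le2\Delta/T+\kappa^2M^2(1-\alpha\mu)^{2N}$.

(b) ITD-R satisfies $\mathrm{Err}(T,\delta)\le\Delta/T$. Under the hypotheses of Theorem 4(b), $\Phi(x_k)$ converges and every limit point lies in $Z$.

The floor in (a) matches, up to a constant, the lower bound that Ji et al. (2022, Theorem 4) proved with a quadratic problem. Jumps in the Hessian therefore do not increase the worst-case floor of ITD-BiO. For $\alpha=\eta=1/L$ and $N=Q\ge\kappa$, this floor has the same order as that of AID-BiO. In this range, warm-starting the solution of the linear system gains only a constant factor.

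## 6 Conclusion

When the inner Hessian jumps, no finite loop makes AID-BiO exact, and loops of moderate length increase its worst-case error along the kinks. Keeping the residual removes this error for all loop sizes. A loop is then needed only to exclude spurious limit points, and generically a finite one suffices. Our upper bounds are asymptotic in the outer stepsize and give no iteration complexity. Such a bound would require quantitative information on the kinks, which Assumption 4 does not provide.

## References

- M. Arbel and J. Mairal. Amortized implicit differentiation for stochastic bilevel optimization. ICLR, 2022.
- M. Benaïm, J. Hofbauer and S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 2005.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- J. Bolte, A. Daniilidis, A. Lewis and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 2007.
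- J. Bolte, T. Le, E. Pauwels and A. Silveti-Falls. Nonsmooth implicit differentiation for machine learning and optimization. arXiv:2106.04350, 2021.
- J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*, 2021.
- J. Bolte, E. Pauwels and S. Vaiter. Automatic differentiation of nonsmooth iterative algorithms. NeurIPS, 2022.
- M. Dagréou, P. Ablin, S. Vaiter and T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS, 2022.
- D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.
- S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
- R. Grazzi, M. Pontil and S. Salzo. Nonsmooth implicit differentiation: deterministic and stochastic convergence rates. arXiv:2403.11687, 2024.
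- A. Griewank and C. Faure. Piggyback differentiation and optimization. In *Large-Scale PDE-Constrained Optimization*, Springer, 2003.
- K. Ji, M. Liu, Y. Liang and L. Ying. Will bilevel optimizers benefit from loops. arXiv:2205.14224, 2022.
- S. P. Karimireddy, Q. Rebjock, S. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
- C. Lemaréchal, F. Oustry and C. Sagastizábal. The U-Lagrangian of a convex function. *Trans. Amer. Math. Soc.*, 2000.
- F. Seide, H. Fu, J. Droppo, G. Li and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.
- E. Suonperä and T. Valkonen. Single-loop approaches to nonsmooth bilevel optimisation. arXiv:2606.19143, 2026.
- J. Ying, G. Wu and Y. Liao. Surrogate tracking for single-loop Hessian-free bilevel optimization: sharp $\kappa^4$ scaling and tight step sizes. arXiv:2612.27908, 2026.
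- Y. Zhou, J. Shu, L. Luo, J. Liu, D. Meng, G. Dai and H. Ye. Sharper analysis of single-loop methods for bilevel optimization. arXiv:2607.10263, 2026.

# Supplementary Materials

## A Expanded Related Work

**Loops in smooth bilevel optimization.** Ghadimi and Wang (2018) and Arbel and Mairal (2022) analyzed AID with inner loops, and Ji et al. (2022) treated general loop sizes. Zhou et al. (2026) improved the no-loop AID rate from $\kappa^6/K$ to $\kappa^5/K$ and matched the lower bound on the no-loop ITD error. Ying et al. (2026) obtained $\kappa^4$ scaling for single-loop methods. All of these works assume Lipschitz Hessians.

**Nonsmooth inner problems.** Bolte et al. (2021) introduced conservative implicit differentiation, which underlies our set $G$, and proved convergence of the outer iteration with exact subproblem solutions. Bolte et al. (2022) and Grazzi et al. (2024) bound the error of the derivative at a fixed $x$ as the loops grow. The constants of Grazzi et al. can blow up as $x$ approaches a kink. Suonperä and Valkonen (2026) analyze nonsmooth single-loop methods under tracking assumptions, which make the error of the differential estimate tend to zero. In our setting this error need not tend to zero. To our knowledge, neither the error floor of warm-started AID nor the exact convergence of fixed-loop methods in this regime has been established before.

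**Tools.** The gradient $\nabla_U\Phi$ is modeled on the U-gradient of Lemaréchal et al. (2000) and the projection formula of Bolte et al. (2007). The passage to limit curves and the level-crossing argument in Appendix F follow Benaïm et al. (2005) and Davis et al. (2020). Karimireddy et al. (2019) showed that error feedback repairs biased gradient compression. The ingredients specific to this paper are the lifted decomposition (5), the estimate of Lemma 5, and the lower-bound constructions.

## B Proof Sketch of Theorem 1

**Step 1: decomposing the estimate.** We write $\hat g_k$ as an estimate whose linear-system residual telescopes, plus a defect $\xi_k$ (Lemma 3).

**Step 2: passing to a limit curve.** As the stepsize tends to zero, the telescoping term disappears. The iterates follow the flow of $-\nabla_U\Phi$, perturbed only by the defect (Lemma 4).

**Step 3: bounding the defect.** For AID-BiO, $\|\xi_k\|\le2qL\|v_k-v_{k-1}\|$. An energy inequality bounds the mean square of $v_k-v_{k-1}$ for arbitrary sequences of Hessians (Lemma 5).

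## C Proof of Theorem 1

Lemmas 3 and 4 cover all four algorithms. For $\lambda\in[\mu,L]$, define

$$\pi(\lambda)=(1-\eta\lambda)^Q,\qquad\varphi(\lambda)=\frac{\pi(\lambda)}{1-\pi(\lambda)},\qquad\chi(\lambda)=\lambda\varphi(\lambda).$$

We apply these functions to symmetric matrices through their eigenvalues. AID-BiO satisfies $v_k-H_k^{-1}b_k=\pi(H_k)(v_{k-1}-H_k^{-1}b_k)$, which is equivalent to

$$v_k-H_k^{-1}b_k=-\varphi(H_k)(v_k-v_{k-1}).\tag{3}$$

AID-R satisfies $r_k=\pi(H_k)(b_k+r_{k-1})$.

**Lemma 1.** (i) The function $(1-\pi(\lambda))/\lambda$ is nonincreasing.

(ii) We have $0\le\frac1{\eta Q\lambda}-\varphi(\lambda)\le1$.

(iii) If $\mu<\lambda<1/\eta$ and $\tau=\eta Q(\lambda-\mu)$, then $\chi(\mu)-\chi(\lambda)\ge\frac\tau{2+\tau}\chi(\mu)$.

*Proof.* The identity $1-\pi(\lambda)=\eta\lambda\sum_{j=0}^{Q-1}(1-\eta\lambda)^j$ gives (i). It also gives $\eta Q\lambda\pi\le1-\pi\le\eta Q\lambda$, which yields (ii) because $1+\varphi=1/(1-\pi)$.

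For (iii), note that $1/\chi(\lambda)=\eta\sum_{j=1}^Q(1-\eta\lambda)^{-j}$. By Bernoulli's inequality,

$$(1-\eta\lambda)^{-j}\ge(1-\eta\mu)^{-j}\big(1+j\eta(\lambda-\mu)\big).$$

The weights $(1-\eta\mu)^{-j}$ increase with $j$, so the weighted mean of $j$ is at least $Q/2$. Hence $1/\chi(\lambda)\ge(1+\tau/2)/\chi(\mu)$. ∎

**Lemma 2.** Along every Lipschitz curve $x(t)$, for almost every $t$,

$$\dot x\in U(x),\qquad\tfrac d{dt}\Phi(x)=\langle\nabla_U\Phi(x),\dot x\rangle.\tag{4}$$

*Proof.* Assumptions 1 and 2 make $y^*$ $\kappa$-Lipschitz. Put $y(t)=y^*(x(t))$. Since $\nabla_yg$ vanishes along $(x(t),y(t))$, Assumption 4 gives $\dot y=-H^{-1}C^\top\dot x$ for all $(C,H)\in\mathcal H$, almost everywhere. This proves $\dot x\in U(x)$. Differentiating $f(x(t),y(t))$ gives the second claim. ∎

**Lemma 3.** For each algorithm there are a fixed $J$, pairs $(C_{k,j},H_{k,j})\in\bigcup_{t\le N}\mathcal H(x_k,y_k^t)$ and vectors $w_{k,j},s_k,\xi_k$ such that

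$$(\hat g_k-\xi_k,\ s_k-s_{k-1})=\nabla f(x_k,y_k^N)-\frac1J\sum_{j=1}^J(C_{k,j}w_{k,j},\ H_{k,j}w_{k,j}).\tag{5}$$

They can be chosen as follows.

- **AID-R:** $J=1$, $w=v_k$, $s_k=r_k$ and $\xi_k=0$.
- **AID-BiO:** for any fixed $\gamma\ge0$, take $J=1$, $s_k=\gamma v_k$, $w=H_k^{-1}(b_k-s_k+s_{k-1})$ and $\xi_k=C_k(\varphi(H_k)-\gamma H_k^{-1})(v_k-v_{k-1})$.
- **ITD-R:** $J=N$, with $w=N\alpha\psi^{t+1}$ for the pair $(C_k^t,H_k^t)$, $s_k=r_k$ and $\xi_k=0$.
- **ITD-BiO:** $J=N+1$, with $w=J\alpha\psi^{t+1}$ for $(C_k^t,H_k^t)$ and an additional term $w=J(H_k^0)^{-1}\psi^0$ for $(C_k^0,H_k^0)$. Here $s_k=0$ and $\xi_k=C_k^0(H_k^0)^{-1}\psi^0$.

*Proof.* The first case is the definition of $r_k$, and the second follows from (3). The last two follow from $\alpha\sum_tH_k^t\psi^{t+1}=\psi^N-\psi^0$. ∎

We next bound the auxiliary variables. Let $d_k=\|y_k^0-y^*(x_k)\|$. Each inner step contracts the distance to $y^*(x_k)$ by the factor $1-\alpha\mu$. Therefore

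$$\|b_k\|\le M+Ld_k,\qquad d_{k+1}\le(1-\alpha\mu)d_k+\kappa\beta_k\|\hat g_k\|.$$

Let $m_k$ be the stored vector, which is $v_k$ for AID-BiO, $r_k$ for AID-R and ITD-R, and $0$ for ITD-BiO. In each case

$$\|m_k\|\le\bar q\|m_{k-1}\|+c_1\|b_k\|$$

for constants $\bar q<1$ and $c_1$. For AID-R we take $\bar q=c_1=q$. Put

$$m^*=\frac{c_1M}{1-\bar q},\qquad Y_k=\Big(1+\frac{2c_1L}{\alpha\mu}\Big)d_k+(\|m_{k-1}\|-m^*)_+.$$

With $\varrho=\max\{\bar q,1-\alpha\mu/2\}<1$ and a constant $c_2$ independent of the run, the preceding inequalities and the formulas for $\hat g_k$ give

$$Y_{k+1}\le\varrho Y_k+c_2\beta_k\|\hat g_k\|,\qquad\|\hat g_k\|\le c_2(1+\|x_k\|+Y_k).\tag{6}$$

Both $\|m_{k-1}\|$ and $\|m_k\|$ are at most $m^*+O(Y_k)$. Hence there is a constant $R$, independent of the run, such that

$$\|w_{k,j}-H_{k,j}^{-1}b_k\|\le R+O(Y_k).$$

For AID-R, $v_k-H_k^{-1}b_k=H_k^{-1}(r_{k-1}-r_k)$, so we can take

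$$R=\frac{2qM}{(1-q)\mu}.\tag{7}$$

With derivatives evaluated at $(x,y^*(x))$, define the compact convex set

$$W(x)=\operatorname{conv}\big\{\nabla f-(Cw,Hw):(C,H)\in\mathcal H,\ \|w-H^{-1}\nabla_yf\|\le R\big\}\subset\mathbb R^{p+p'}.$$

For a run, let $t_k=\sum_{j<k}\beta_j$, and let $X(t)$ be the piecewise linear path with $X(t_k)=x_k$. We regard the other sequences as step functions on the intervals $[t_k,t_{k+1})$.

**Lemma 4.** Consider runs of one algorithm, indexed by $n$, with bounded initializations. Suppose that their stepsizes are nonincreasing with infinite sum, and that $\beta_0^n\to0$. Fix $T>0$. On $[0,T]$ all variables are uniformly bounded and $Y_k=O(\varrho^k+\beta_0^n)$. Along a subsequence, $X^n$ converges uniformly to a Lipschitz curve $x$, and $\xi^n$ converges weakly in $L^2$ to a function $\xi$. For almost every $t$,

$$(-\dot x-\xi,\,0)\in W(x),\qquad\dot x=-\nabla_U\Phi(x)-P_{U(x)}\xi,\qquad\tfrac d{dt}\Phi(x)=-\sigma(x)^2-\langle\nabla_U\Phi(x),\xi\rangle,\tag{8}$$

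where $P_{U(x)}$ is the orthogonal projection onto $U(x)$.

*Proof.* By (6), $1+\|x_k\|+Y_k$ grows by at most a factor $1+O(\beta_k)$ per iteration. It is therefore uniformly bounded on $[0,T]$, and so are $\hat g_k$, $s_k$, $\xi_k$ and $w_{k,j}$. The first inequality in (6) then gives the bound on $Y_k$. The Arzelà–Ascoli theorem and weak compactness provide the subsequence. Along it, $\hat g^n$ converges weakly to $-\dot x$.

Since the stepsizes are nonincreasing, summation by parts gives

$$\Big\|\sum_{k=0}^l\beta_k(s_k-s_{k-1})\Big\|\le2\beta_0\max_{-1\le k\le l}\|s_k\|.$$

The bounded step function $s_k-s_{k-1}$ thus has primitives tending uniformly to zero, so it converges weakly to zero. The left side of (5) therefore converges weakly to $(-\dot x-\xi,0)$.

Fix $t>0$, and let $k$ be the index of the interval containing $t$ in run $n$. Then $k\to\infty$ and $Y_k\to0$, so all inner iterates tend to $y^*(x(t))$. Because $\mathcal H$ is bounded and has a closed graph, the distance from the right side of (5) to $W(x(t))$ tends to zero. By Mazur's lemma, convex combinations of the tails of a weakly convergent sequence converge almost everywhere to its limit. Since $W(x(t))$ is closed and convex, the inclusion in (8) follows.

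Now let $(\zeta,0)\in W(x)$ and $d\in U(x)$, and let $e$ be the common value of $-H^{-1}C^\top d$. Every vector $(Cw,Hw)$ is orthogonal to $(d,e)$. Hence

$$\langle\zeta,d\rangle=\langle\nabla f,(d,e)\rangle=\langle\nabla_U\Phi(x),d\rangle,$$

that is, $P_{U(x)}\zeta=\nabla_U\Phi(x)$. Taking $\zeta=-\dot x-\xi$ and using (4) proves the remaining claims. ∎

**Lemma 5.** For AID-BiO, take $\gamma=0$ if $q\le\frac12$ and $\gamma=1/(\eta Q)$ otherwise. Then

$$\sum_{k=0}^{K-1}\|\xi_k\|^2\le4q^2L^2(1-q_L)\Big(2\|v_{-1}\|^2+\frac{4(1-q)}{\mu^2}\sum_{k=0}^{K-1}\|b_k\|^2\Big).$$

*Proof.* If $q\le\frac12$, then $0\le\varphi\le q/(1-q)\le2q$. Otherwise, Lemma 1(ii) gives $|\varphi(\lambda)-\gamma/\lambda|\le1<2q$. In both cases $\|\xi_k\|\le2qL\|D\|$, where $D=v_k-v_{k-1}$.

Let $v^*=H_k^{-1}b_k$ and $B=I-\pi(H_k)$, so that $B^{-1}=I+\varphi(H_k)$. By (3) and Young's inequality,

$$\begin{aligned}\|v_k\|^2-\|v_{k-1}\|^2&=2\langle D,v^*\rangle-D^\top(I+2\varphi(H_k))D\\&\le2\langle D,v^*\rangle-D^\top B^{-1}D\\&\le2v^{*\top}Bv^*-\tfrac12D^\top B^{-1}D.\end{aligned}$$

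Lemma 1(i) gives $v^{*\top}Bv^*\le(1-q)\|b_k\|^2/\mu^2$. Also $\|D\|^2\le(1-q_L)D^\top B^{-1}D$. Summing over $k$ proves the claim. ∎

**Proof of Theorem 1.** Take a sequence of values of $K$ that attains the upper limit in Definition 2, and apply Lemma 4. For large $K$ we have $\|x_k-x(t)\|\le\delta$ for all $k<K$ and $t\in[t_k,t_{k+1})$. Hence $\sigma_\delta(x_k)\le\sigma(x(t))$ on that interval. By (8),

$$\sigma(x)^2\le-2\tfrac d{dt}\Phi(x)+\|\xi\|^2$$

almost everywhere. Integrating and using weak lower semicontinuity of the $L^2$ norm, we obtain

$$\mathrm{Err}(T,\delta)\le\frac{2\Delta}T+\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\|\xi_k\|^2.\tag{9}$$

The bound on $Y_k$ gives $\limsup_K\frac1K\sum_k\|b_k\|^2\le M^2$. By Lemma 5, the last term of (9) is at most $16E_Q^2$. ∎

## D Proof of Theorem 2

**The problem.** Let $A$ be the point of $[2\mu,L/8]$ closest to $1/(\eta Q)$. Set

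$$\lambda=\mu+A,\qquad a_\pm=(\sqrt\mu,\pm\sqrt{A-\mu})^\top,\qquad\ell=\frac L{8\sqrt{\mu A}},\qquad u=y-\ell x^{(2)}e_1,$$

and define

$$g=\tfrac\mu2\|u\|^2+\tfrac12\big(\sqrt A\,x^{(1)}-a_+^\top u\big)_+^2+\tfrac12\big(-\sqrt A\,x^{(1)}-a_-^\top u\big)_+^2,\qquad f=Mu_1+\tfrac L2\|x\|^2.$$

The Jacobian blocks of $\nabla_yg$ with respect to $y$, $x^{(1)}$ and $x^{(2)}$ have norms at most

$$\mu+2A\le\tfrac{5L}{16},\qquad2A\le\tfrac L4,\qquad\ell(\mu+2\sqrt{\mu A})\le\tfrac{3L}8,$$

respectively. Their sum is less than $L$. Moreover $\nabla_yf=b:=Me_1$, so all assumptions hold.

For $\pm x^{(1)}\ge0$, the inner minimizer is $u=a_\pm\sqrt A\,|x^{(1)}|/\lambda$. Thus $\Phi$ has the stated form, with $c=M\sqrt{\mu A}/\lambda$. Every pair $(C,H)$ satisfies $H^{-1}C^\top e_2=-\ell e_1$. Hence $e_2\in U(x)$, and

$$\sigma(x)\ge L|x^{(2)}|\quad\text{for all }x.\tag{10}$$

When only the hinge with sign $\pm$ is active, the Hessian is $H_\pm=\mu I+a_\pm a_\pm^\top$, and the estimate is

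$$\hat g=Lx+\big(\pm\sqrt A\,a_\pm^\top v,\ \ \ell\,e_1^\top(H_\pm v-b)\big).\tag{11}$$

**A periodic solution of the linear solver.** Let $S=\operatorname{diag}(1,-1)$, so that $SH_+S=H_-$ and $Sb=b$. Let $v^*=H_+^{-1}b$. Since $\|\pi(H_+)S\|<1$, there is a unique $\bar v$ with

$$\bar v-v^*=\pi(H_+)(S\bar v-v^*).$$

A $Q$-loop with $H_+$ maps $S\bar v$ to $\bar v$, and a $Q$-loop with $H_-$ maps $\bar v$ to $S\bar v$. By (3),

$$\bar v-v^*=-2\bar v_2\,\varphi(H_+)e_2.$$

For any scalar function $\phi$, we have $\phi(H_+)=\phi(\mu)I+(\phi(\lambda)-\phi(\mu))a_+a_+^\top/A$. Writing $\varphi_{22}=e_2^\top\varphi(H_+)e_2$, we obtain

$$\bar v_2=-\frac{M\sqrt{\mu(A-\mu)}}{\mu\lambda(1+2\varphi_{22})}<0,$$

$$F:=\sqrt A\,a_+^\top\bar v=\sqrt A\Big(\frac{M\sqrt\mu}\lambda-2\bar v_2\varphi(\lambda)\sqrt{A-\mu}\Big)>0,$$

$$\rho:=e_1^\top(b-H_+\bar v)=\frac{2M(A-\mu)\big(\chi(\mu)-\chi(\lambda)\big)}{A\lambda(1+2\varphi_{22})}.\tag{12}$$

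**The outer iterates.** Let $h=\beta F/(2-\beta L)$. Initialize with $x_0=(h,\ell\rho/L)$, $u=0$ and $v_{-1}=S\bar v$. We claim that

$$x_k=\big((-1)^kh,\ \ell\rho/L\big)\quad\text{for all }k.$$

Consider the triangle

$$\mathcal T=\{u:u_1\ge0,\ a_+^\top u<\sqrt A\,h,\ a_-^\top u<\sqrt A\,h\}.$$

It contains $0$ and is invariant under $S$. Suppose that $x^{(1)}=h$ and $u\in\mathcal T$. The first hinge is strictly active. The second is strictly inactive, because $a_-^\top u\ge-a_+^\top u>-\sqrt A\,h$. An inner step therefore gives

$$u'=(1-\alpha\mu)u+\alpha(\sqrt A\,h-a_+^\top u)a_+.$$

Clearly $u_1'\ge0$. Since $\alpha\lambda\le1$ and $a_+^\top a_-=2\mu-A\le0$, we also have

$$a_+^\top u'=(1-\alpha\lambda)a_+^\top u+\alpha A\sqrt A\,h<\sqrt A\,h,\qquad a_-^\top u'\le(1-\alpha\mu)a_-^\top u<\sqrt A\,h.$$

Thus $u$ stays in $\mathcal T$ for any number of inner steps, and the algorithm uses $H_+$. The case $x^{(1)}=-h$ is symmetric. By induction and (11), $\hat g_k=((-1)^k(Lh+F),0)$. Since $\beta(Lh+F)=2h$, the claim follows.

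**The size of the error.** Let $\tau=\eta QA$ and $\bar\tau=\min\{1,\tau\}$. By Lemma 1(ii),

$$\varphi_{22}=\frac\mu A\varphi(\mu)+\frac{A-\mu}A\varphi(\lambda)\le\frac2\tau.$$

We have $(A-\mu)/\lambda\ge\frac13$ and $\chi(\mu)=\mu q/(1-q)$. Hence (12) and Lemma 1(iii) give

$$\ell\rho\ge\frac{2\ell M\mu}{3A}\cdot\frac q{1-q}\cdot\frac{\tau^2}{(\tau+2)(\tau+4)}\ge\frac{\kappa M}{180}\cdot\frac q{1-q}\Big(\frac{\mu\bar\tau}A\Big)^{3/2}\bar\tau^{1/2}.$$

If $\tau\le1$, then $\mu\bar\tau/A=\eta Q\mu\ge1-q$. If $\tau>1$, then $A=2\mu$. In both cases $\mu\bar\tau/A\ge(1-q)/2$.

If $\tau<1$, then $A=L/8$ and $\tau=\eta QL/8\ge(1-q_L)/8$. Hence $\bar\tau\ge(1-q_L)/8$ in all cases.

Substituting these two bounds gives $\ell\rho\ge E_Q/1440$, and (10) completes the proof. ∎

## E Proof of Theorem 3

We prove the result with the coefficient $\frac14$ in (2) replaced by any $\nu\in[0.24,0.26]$. The minimizer remains $0$. This also covers the perturbed problems $(f-\zeta_x^\top x,\ g-\zeta_yy)$ for small $\zeta_x,\zeta_y$. Indeed, translating $u$ and $x^{(1)}$ by $\zeta_y$ and $x^{(2)}$ by $\zeta_x^{(2)}$ gives the same iteration with $\nu=\frac14+\zeta_x^{(1)}-\zeta_y$.

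Write $H_k=1+\theta_k$, where $\theta_k\in\{0,1\}$ indicates whether the hinge is active. Ties may be broken arbitrarily. Let $\rho_k=H_kv_k-1$. Then

$$\hat g_k=x_k+(\theta_kv_k-\nu,\ \rho_k),\qquad v_k-H_k^{-1}=\pi(H_k)(v_{k-1}-H_k^{-1}).$$

It follows that $\operatorname{dist}(v_k,[\frac12,1])\to0$. For $\bar\beta\le\frac12$, the recursion for $x_k$ then gives $\limsup_k\|x_k\|_\infty\le1$. Hence $\|\hat g_k\|_\infty\le3$ for large $k$. All statements below concern sufficiently large $k$.

**Step 1: the iterates stay within $O(\beta_k)$ of the kink.** We have $y^*(x)=x^{(2)}+\frac12(x^{(1)})_+$. The error $e_k=|y_k^N-y^*(x_k)|$ therefore satisfies

$$e_k\le(1-\alpha)(e_{k-1}+4.5\beta_{k-1}).$$

Since $\beta_{k-1}/\beta_k\to1$, we get $e_k\le5\beta_k/\alpha$.

If $|x_k^{(1)}|>10\beta_k/\alpha$, it follows that $\theta_k=1$ exactly when $x_k^{(1)}>0$. In that case $|x^{(1)}|$ decreases by an amount between $\beta_k/5$ and $3\beta_k$. This cannot continue forever, since $\sum_k\beta_k=\infty$.

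Put $B=10/\alpha+4$. Whenever $|x_k^{(1)}|\le B\beta_k$, we have $|x_{k+1}^{(1)}|\le(B-\frac15)\beta_k\le B\beta_{k+1}$. Thus $|x_k^{(1)}|\le B\beta_k$ for all large $k$.

**Step 2: the hinge switches with positive frequency.** Require $\bar\beta\le1/(20B)$, so that $|x_k^{(1)}|\le\frac1{10}$. Then $\hat g_k^{(1)}\ge\frac1{10}$ when $\theta_k=1$, and $\hat g_k^{(1)}\le-\frac1{10}$ when $\theta_k=0$.

Let $l=\lceil21B\rceil$. If $\theta$ were constant for $l$ consecutive iterations starting at $k$, then $x^{(1)}$ would move by at least $(1-o(1))l\beta_k/10>2B\beta_k$. This contradicts Step 1. Hence every block of $2l$ iterations contains a switch from $\theta=1$ to $\theta=0$.

**Step 3: every switch contributes a bias of the same sign.** Let $D_k=v_k-v_{k-1}$. By (3),

$$\rho_k=-\chi(2)D_k-\big(\chi(1)-\chi(2)\big)(1-\theta_k)D_k,$$

and $\chi(1)>\chi(2)>0$ by Lemma 1(iii). If $\theta_k=0$, then $D_k=(1-\pi(1))(1-v_{k-1})\ge-o(1)$. If in addition $\theta_{k-1}=1$, then $1-v_{k-1}\ge\frac12(1-\pi(2))-o(1)$.

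Define

$$c_0=\tfrac12\big(\chi(1)-\chi(2)\big)(1-\pi(1))(1-\pi(2)),\qquad i=\lceil\chi(2)/c_0\rceil,\qquad n=2li,\qquad c=\frac{c_0}{8l}.$$

The first term of $\rho_k$ telescopes, and $n$ consecutive iterations contain at least $i$ switches from $1$ to $0$. Thus

$$\sum_{j=k}^{k+n-1}\rho_j\le\tfrac12\chi(2)-ic_0+o(1)\le-2nc+o(1).$$

Over these iterations, $\beta_j=(1-o(1))\beta_k$ and $|x_j^{(2)}-x_k^{(2)}|\le3n\beta_k$. Consequently

$$x_{k+n}^{(2)}\ge x_k^{(2)}-n\beta_k\big(x_k^{(2)}-2c+3n\beta_k+o(1)\big).$$

Finally, require $\bar\beta\le\min\{c,1\}/(6n)$. Then

$$x_{k+n}^{(2)}-c\ge(1-n\beta_k)(x_k^{(2)}-c).$$

By monotonicity, the stepsizes have an infinite sum along every residue class modulo $n$. Hence $\liminf_kx_k^{(2)}\ge c$. Neither $c$ nor $\bar\beta$ depends on $N$ or on the initialization. ∎

## F Proofs of Theorems 4 and 5

**The bounds on $\mathrm{Err}$.** For ITD-BiO, Lemma 3 gives $\|\xi_k\|\le\kappa(1-\alpha\mu)^N\|b_k\|$. Inequality (9) holds for all four algorithms, so Theorem 5(a) follows.

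For AID-R and ITD-R we have $\xi=0$, and (8) becomes

$$(-\dot x,0)\in W(x),\qquad\tfrac d{dt}\Phi(x)=-\sigma(x)^2=-\|\dot x\|^2.\tag{13}$$

Integrating as in the proof of (9) gives $\mathrm{Err}(T,\delta)\le\Delta/T$.

**Convergence with diminishing stepsizes.** The set $Z$ is semialgebraic, so it is a finite union of connected $C^1$ manifolds. By Lemma 2, $\Phi$ is constant on each of them. Thus $\Phi(Z)$ is finite.

Since $(x_k)$ is bounded and $\beta_k\to0$, (6) shows that $Y_k$ and $\hat g_k$ are bounded. Lemma 4 therefore applies to the tails of the run. For any times $\tau_n\to\infty$ and any $T>0$, a subsequence of $X(\tau_n+\cdot)$ converges on $[0,T]$ to a curve satisfying (13). Here we may replace $\tau_n$ by the preceding grid time, because $X$ is Lipschitz and $\beta_k\to0$.

Suppose that $\Phi(X(t))$ does not converge. Choose $c<c'$ strictly between its lower and upper limits, with $c\notin\Phi(Z)$. There are intervals $[\tau_n,\tau_n']$ with $\tau_n\to\infty$ on which $\Phi\circ X$ starts at $c$, ends at $c'$ and never falls below $c$. Since $\Phi\circ X$ is Lipschitz, their lengths are at least some $T>0$.

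A limit curve then satisfies $\Phi(x(t))\ge c=\Phi(x(0))$ on $[0,T]$. By (13), it is constant and lies in $Z$. This contradicts $c\notin\Phi(Z)$, so $\Phi(x_k)$ converges.

Now let $x_{k_n}\to\bar x$ and take $\tau_n=t_{k_n}$. Along the limit curve $\Phi$ is constant. By (13), the curve stays at $\bar x$, and we have $\sigma(\bar x)=0$ and $0\in W(\bar x)$.

The first component of every element of $W(\bar x)$ lies within distance $LR$ of $G(\bar x)$. For AID-R, (7) therefore gives $\operatorname{dist}(0,G(\bar x))\le2\kappa Mq/(1-q)$. ∎

## G Proof of Corollary 2

**Part (a).** A bounded sequence whose increments tend to zero has a connected set of limit points. By Theorem 4(b), this set lies in the finite set $Z$, so the run converges.

Let $\gamma_0$ be the smallest positive value of $\operatorname{dist}(0,G(x))$ on $Z$. If there is none, take $Q_0=1$. Otherwise, every

$$Q>\frac1{\eta\mu}\ln\Big(1+\frac{2\kappa M}{\gamma_0}\Big)$$

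gives $2\kappa Mq/(1-q)<\gamma_0$. Theorem 4(b) then forces $0\in G(\bar x)$.

**Part (b).** The perturbed problem satisfies the assumptions with the same $\mathcal H$, and with $M+\kappa\|\zeta_y\|$ in place of $M$. We use two consequences of Hardt's triviality theorem (Bochnak et al., 1998, Theorem 9.3.2). Let $\Sigma\subset\mathbb R^a\times\mathbb R^b$ be semialgebraic, with fibers $\Sigma_\zeta$. For almost every $\zeta\in\mathbb R^a$:

1. the fiber of $\overline\Sigma$ over $\zeta$ equals $\overline{\Sigma_\zeta}$;
2. if $\dim\Sigma\le a$, then $\Sigma_\zeta$ is finite.

Let $y^*_{\zeta_y}$ be the perturbed inner solution. The map $(x,\zeta_y)\mapsto(x,y^*_{\zeta_y}(x))$ is a semialgebraic homeomorphism, with inverse $(x,y)\mapsto(x,\nabla_yg(x,y))$. Let $\Sigma$ consist of the tuples $(\zeta_y,x,C,H)$ for which $(x,y^*_{\zeta_y}(x))\in\Omega$ and $(C,H)$ are the Hessian blocks at that point. Its closure consists of all tuples with $(C,H)\in\mathcal H(x,y^*_{\zeta_y}(x))$.

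By the first fact, the following holds for almost every $\zeta_y$ and all $x$. Every pair in $\mathcal H(x,y^*_{\zeta_y}(x))$ is a limit of Hessian blocks at points $(x_n,y^*_{\zeta_y}(x_n))\in\Omega$ with $x_n\to x$. At these points the implicit function theorem gives the usual formula for $\nabla\Phi(x_n)$. Hence $G(x)$ is contained in the Clarke subdifferential of $\Phi$ at $x$, for every $\zeta_x$.

Now fix $\zeta_y$. The subspaces $U(x)$ do not depend on $\zeta_x$. We claim that $X_j=\{x:\dim U(x)=j\}$ has dimension at most $j$. Otherwise, it contains a $C^1$ manifold of dimension greater than $j$ on which the semialgebraic map $x\mapsto P_{U(x)}$ is continuous. Choose a $C^1$ curve in this manifold with $\dot x(0)\notin U(x(0))$. Then $\dot x(t)\notin U(x(t))$ for all small $t$, which contradicts Lemma 2.

For $x\in X_j$, the vectors $\zeta_x$ that make $\sigma(x)=0$ form a translate of $U(x)^\perp$, which has dimension $p-j$. The set of all such pairs $(\zeta_x,x)$ therefore has dimension at most $p$. By the second fact, $Z$ is finite for almost every $\zeta_x$. The exceptional pairs $(\zeta_x,\zeta_y)$ form a semialgebraic set, so Fubini's theorem completes the proof. ∎

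## H Proof of Proposition 1

Let $H_\circ=\operatorname{diag}(1,4)$, $a_1=\frac14(1,-2)^\top$ and $a_2=\frac14(1,2)^\top$. Then

$$a_1^\top H_\circ^{-1}a_2=0,\qquad a_i^\top H_\circ^{-1}a_i=\tfrac18,\qquad\|a_i\|<\tfrac23.$$

**A periodic solution of the linear solver.** By contraction, there is a unique pair $w_1,w_2$ with

$$w_{3-i}=w_i-\eta\big((H_\circ+a_ia_i^\top)w_i-a_2\big),\qquad i=1,2.$$

Put $F_i=a_i^\top w_i$ and $\Gamma=\eta(2I-\eta H_\circ)^{-1}\preceq H_\circ^{-1}$. Adding and subtracting the two equations gives

$$H_\circ(w_1+w_2)=2a_2-a_1F_1-a_2F_2,\qquad w_1-w_2=\Gamma(a_1F_1-a_2F_2).$$

Substituting these expressions into $2F_1=a_1^\top(w_1+w_2)+a_1^\top(w_1-w_2)$ and its analogue for $F_2$ yields

$$\omega F_1-\omega'F_2=0,\qquad\omega F_2-\omega'F_1=\tfrac14,$$

where

$$\omega=\tfrac{17}8-a_1^\top\Gamma a_1\ge2,\qquad\omega'=\tfrac1{16}(4\Gamma_{22}-\Gamma_{11})\in\big(0,\tfrac18\big].$$

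Hence $0<F_1<F_2$.

**The problem.** Set $c_1=1$ and $c_2=\sqrt{F_1/F_2}$, and define

$$g=\tfrac12y^\top H_\circ y+\tfrac12\sum_{i=1}^2(c_ix^{(i)}-a_i^\top y)_+^2,\qquad f=a_2^\top y+\tfrac12\|x\|^2-\tfrac12\sum_{i=1}^2c_iF_ix^{(i)}.$$

The assumptions hold with $\mu=M=1$ and $L=6$. The inner solution is $y^*(x)=\frac89\sum_ic_i(x^{(i)})_+H_\circ^{-1}a_i$, so

$$\Phi(x)=\tfrac{c_2}9(x^{(2)})_++\tfrac12\|x\|^2-\tfrac12\sum_ic_iF_ix^{(i)}.$$

This function is strongly convex. Each open quadrant and each open half-axis contains at most one point of $Z$, so $Z$ is finite. The four pairs in $\mathcal H(0,0)$ correspond to the four quadrants. Thus $G(0)$ is the Clarke subdifferential at $0$, and all its elements have first coordinate $-F_1/2\ne0$.

**The run.** Let

$$\tau_k=\frac1{k+\lceil3/\alpha\rceil},\qquad\beta_k=\frac{\tau_k+\tau_{k+1}}{1+\tau_k}=1-\frac1{(1+\tau_k)^2}.$$

These stepsizes are diminishing. Take $y_0^0=0$ and $r_{-1}=w_1/\eta-a_2$, so that $v_0=w_1$. We show by induction that

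$$x_k=\tfrac12(-1)^k\tau_k\,(c_1F_1,\ -c_2F_2),\qquad\|y_k^0\|\le h_k:=\tfrac12\tau_kF_1,$$

and that $v_k$ alternates between $w_1$ and $w_2$. The case $k=0$ defines $x_0$.

Since $c_i^2F_i=F_1$, we have $|c_ix_k^{(i)}|=h_k$ for both $i$. When $\|y\|\le h_k$, the only active hinge is therefore the one with $x_k^{(i)}>0$. An inner step gives

$$y'=\big(I-\alpha(H_\circ+a_ia_i^\top)\big)y+\alpha h_ka_i,\qquad\|y'\|\le(1-\tfrac\alpha3)h_k\le h_{k+1}.$$

Hence the same hinge stays active throughout the inner loop, and $\|y_{k+1}^0\|\le h_{k+1}$. The recursion $v_{k+1}=v_k-\eta(H_kv_k-a_2)$ maps $w_i$ to $w_{3-i}$. Finally,

$$\hat g_k=\tfrac12(-1)^k(1+\tau_k)(c_1F_1,\ -c_2F_2),$$

and the choice of $\beta_k$ gives the claimed $x_{k+1}$. Therefore $x_k\to0$, which is not Clarke stationary. ∎
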